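\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hist}{\mathcal{H}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{On the limits of resilient receding-horizon control under replay attacks on separate actuator links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over one link, buffered receding-horizon control tolerates any number $S$ of consecutive replay attacks if its horizon is long enough. We show that this fails when scalar actuators without local sensors have separately attacked links. Our bounds cover every deterministic scheme in which a fresh packet makes the actuator apply a static state feedback that is linear near the origin, whatever is done during attacks. We require stability under small initial states and one small disturbance. If the plant is exponentially unstable and controllable from each actuator, then every gain that uses two or more actuators fails for large $S$. For $p\geq2$ scalar agents with a common pole $a>1$ and a generic coupling of small strength $\eps$, the least attack-free cost of a resilient scheme jumps from the linear-quadratic optimum to $\Theta(\eps^{-2(p-1)})$ at $S=\log_a(1/\eps)+O(1)$. For such schemes, resilience can therefore cost a factor of order $a^{2(p-1)S}$.
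\end{abstract}

\section{Introduction}

Commands for power networks, water systems and vehicle fleets travel over links that an adversary can tamper with. A standard defense is to transmit a whole plan, which the actuator follows while it is cut off. Zhu and Mart\'{\i}nez~\cite{ZM} analyzed this defense against an attacker who replays at most $S$ consecutive packets. Their attack-resilient receding-horizon control law (AR-RHC) tolerates any $S$ with a computing horizon $N=S+O(\log S)$, and they bound its infinite-horizon cost. They treat a single link and a set of players with decoupled dynamics, and they leave multi-agent systems for future work.

This paper asks how far those results extend. We keep the central operator, the exact model and the perfect detection of replays, but give each actuator its own link. Two actuators may then be following plans of different ages. We determine how much damage an attacker can do with this disagreement, and whether a longer horizon or better plans can prevent it.

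\emph{Literature review.} The single-link problem is well understood. Stability and suboptimality estimates for time-varying control horizons are derived in~\cite{GPSW}. Input-to-state stability under bounded dropouts is proved in~\cite{QN}, and buffer lengths that suffice against denial-of-service attacks are found in~\cite{FT}. Other rules for replacing a missing command are studied in~\cite{Sch,GHBW}, and limits on tolerable loss probabilities in~\cite{Ishii}.

The work closest to our setting gives sufficient conditions. The papers~\cite{QSN,LNQ} design a predictive controller together with a transmission schedule for several buffered actuators, and~\cite{LY} treats denial of service on multiple channels. That predictions should agree with the inputs actually applied is the idea of prediction consistency in~\cite{GPW}. We know of no earlier lower bound, on the attack length or on the cost, that holds for separate links and for all replacement rules at once.

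\emph{Contributions.} We consider schemes that apply a static, locally linear state feedback on every link that is not under attack. We derive necessary conditions for resilience that involve only the plant and the feedback gain. They have two consequences. First, for an exponentially unstable plant that is controllable from each scalar actuator, a stabilizing gain can be protected for every $S$ if and only if it uses a single actuator. Second, for identical unstable scalar agents with weak generic coupling, we locate up to an additive constant the attack length at which AR-RHC fails. Beyond that length we find the least cost of a resilient scheme up to a constant factor. It is of the same order as that of switching off all actuators but one. The restriction to static feedback is essential, as Section~\ref{sec:memory} shows.

Our proofs compare chains of runs that differ in one round of deliveries, a device familiar from the coordinated attack problem~\cite{HM}. They also use Bristol's relative gain~\cite{Bristol} and bases of controllability chains as in~\cite{Popov}.

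\section{Receding-horizon control over separate links}

\subsection{The controlled system}

Consider the plant
\begin{align}
x(k+1)=Ax(k)+\sum_{i\in\I}b_iu_i(k)+w(k),\qquad \I=\{1,\dots,p\},\label{plant}
\end{align}
with $x(k)\in\real^n$, $u_i(k)\in\real$ and $B=[b_1,\dots,b_p]$. The disturbance acts once: $w(0)=w$ and $w(k)=0$ for $k\geq1$. The running cost is $\|x\|_P^2+\|u\|_Q^2$ with $P,Q$ positive definite. We write $\rho(\cdot)$ for the spectral radius and $e_i$ for the $i$th unit vector.

\subsection{The attackers and the admissible control schemes}

The operator measures $x(k)$ and sends one packet to each actuator. Let $\vartheta_i(k)=1$ if the packet on link $i$ is replaced by a replay, and $\vartheta_i(k)=0$ if it is delivered. As in~\cite{ZM}, replays are detected and discarded. Let $s_i(k)$ count the consecutive replays on link $i$ that end at time $k$, so that the last delivery took place at time $k-s_i(k)$.

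\begin{assumption}\textbf{(Attack length)}\label{asm:attack}
For an integer $S\geq1$, we have $\vartheta_i(0)=0$ and $s_i(k)\leq S$ for all $i$ and $k$.
\end{assumption}

We allow the operator to know all earlier attacks. Its information at time $k$ is the history $\Hist(k)=(x(0),\dots,x(k),\vartheta(0),\dots,\vartheta(k-1))$.

\begin{definition}\textbf{(Scheme)}\label{def:scheme}
A \emph{scheme with gain} $K\in\real^{p\times n}$ consists of a feedback $\kappa$ with $\kappa(x)=Kx$ near the origin, and of fallback values $v_i(k|\tau)$, $k>\tau$, which are arbitrary functions of $\Hist(\tau)$. The applied input is
\begin{align*}
u_i(k)=\begin{cases}\kappa_i(x(k)),&\vartheta_i(k)=0,\\ v_i(k|k-s_i(k)),&\vartheta_i(k)=1.\end{cases}
\end{align*}
\end{definition}

The fallback values may be nonlinear or discontinuous, and may depend on $S$. The definition covers zero input, held input, buffered plans, and any computation that an actuator performs on the packets it has received. The \emph{predictive scheme} with gain $K$ has $\kappa(x)=Kx$ and $v(k|\tau)=K(A+BK)^{k-\tau}x(\tau)$.

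\begin{definition}\textbf{(Resilience)}\label{def:res}
A scheme is \emph{$S$-resilient} if for every $r>0$ there is $\delta>0$ with the following property. If $\|x(0)\|+\|w\|\leq\delta$, then under every attack satisfying Assumption~\ref{asm:attack} the trajectory is defined and $\|x(k)\|+\|u(k)\|\leq r$ for all $k$.
\end{definition}

Our negative results need only this weak property. In the positive parts of Theorems~\ref{the1} and~\ref{the2}, the state also converges exponentially.

\subsection{Limits on stability and performance}

At time $k$, AR-RHC with horizon $N\geq S+1$ minimizes
\begin{align*}
\sum_{l=0}^{N-1}\big(\|x(k+l|k)\|_P^2+\|u(k+l|k)\|_Q^2\big)+\|x(k+N|k)\|_P^2
\end{align*}
over predicted trajectories from $x(k)$, subject to state and input constraints. Actuator $i$ is sent the $i$th component of the minimizing sequence and follows it until the next delivery. Throughout, \emph{the constraint sets contain a neighborhood of the origin}. The constraints are then inactive for small $x(k)$, so AR-RHC is a scheme in the sense of Definition~\ref{def:scheme}. Table~\ref{ta:not} collects the notation, and Section~\ref{sec:proofs} contains the proofs.

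\begin{table}[ht]
\caption{Notation associated with a gain $K$ with rows $K_1,\dots,K_p$}\label{ta:not}
\centering
\begin{tabular}{|c|l|}
\hline
$\V=\{i\in\I: K_i\neq0\}$ & the actuators in use\\ \hline
$A_L=A+\sum_{i\in L}b_iK_i$ & the plant with the loops in $L\subseteq\I$ closed; $A_i=A_{\{i\}}$, $\bar A=A_\I$\\ \hline
$\chi_L(z)=\det(zI-A_L)$ & its characteristic polynomial; $\chi_i=\chi_{\{i\}}$, $\bar\chi=\chi_\I$\\ \hline
$\R_L$ & the span of all $A^kb_i$ with $k\geq0$, $i\in L$; $\R_i=\R_{\{i\}}$\\ \hline
$g_i(m)$ & the number $\sum_{l=0}^{m-1}\sum_{j\neq i}K_iA^{m-1-l}b_j\,K_j\bar A^lb_i$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\textbf{(Unlimited resilience requires a single actuator)}\label{the1}
Let $\rho(A)>1$ and let every pair $(A,b_i)$ be controllable.
\begin{enumerate}
\item If $K$ has at least two nonzero rows, then there are an integer $S_0$ and a neighborhood of $K$ such that no scheme with gain in that neighborhood is $S_0$-resilient.
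\item If $K$ has exactly one nonzero row and $\rho(\bar A)<1$, then the predictive scheme is $S$-resilient for every $S$.
\end{enumerate}
\end{theorem}

\begin{corollary}\textbf{(No horizon suffices)}\label{cor1}
Assume in addition that $A$ is invertible and that $B$ has rank $p\geq2$. For any weights $P,Q$ there is $S_1$ such that AR-RHC is not $S$-resilient for any $S\geq S_1$ and any $N\geq S+1$. This holds even if Definition~\ref{def:res} is restricted to $w=0$.
\end{corollary}

When $2\leq p\leq n$, these hypotheses hold for almost every $(A,B)$ with $\rho(A)>1$.

For a given $S$, one could try to choose a different gain. To measure the price of doing so, we take identical decoupled players, as allowed in~\cite{ZM}, and add a weak coupling:
\begin{align}
A=aI+\eps C,\qquad B=P=Q=I,\qquad n=p\geq2,\quad a>1.\label{agents}
\end{align}
For nonnegative integers $\ell=(\ell_1,\dots,\ell_p)$ with sum $p$, let $D_\ell$ be the determinant of the $p$ vectors $C^ke_i$, $i\in\I$, $0\leq k<\ell_i$.

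\begin{assumption}\textbf{(Generic coupling)}\label{asm:gen}
$D_\ell\neq0$ for every such $\ell$.
\end{assumption}

For $p=2$ this means $C_{12}C_{21}\neq0$. In general it holds for almost every $C$, and for the Laplacian of the complete graph with almost all edge weights. Indeed, $D_\ell$ is a polynomial in $C$. It equals $\pm1$ at the Laplacian of a union of disjoint paths in which, whenever $\ell_i\geq1$, a path with $\ell_i$ vertices starts at vertex $i$.

The attack-free cost of a gain, and the least such cost compatible with resilience, are
\begin{align*}
J(K)&=\sup_{\|x\|=1}\sum_{k\geq0}\big(\|\bar A^kx\|^2+\|K\bar A^kx\|^2\big),\\
J^*(S)&=\inf\{J(K):\text{some scheme with gain $K$ is $S$-resilient}\}.
\end{align*}
The linear-quadratic optimum $J_{\rm LQ}=\inf_KJ(K)$ is at most $J(-A)=1+\|A\|^2$.

\begin{theorem}\textbf{(Threshold and cost of resilience)}\label{the2}
Consider~\eqref{agents} under Assumption~\ref{asm:gen}. There are positive constants $\eps_0,s_0,c_1,c_2$, depending only on $a$ and $C$, such that the following hold for $0<\eps\leq\eps_0$.
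\begin{enumerate}
\item \textbf{(Below the threshold)} If $S\leq\log_a(1/\eps)-s_0$, then AR-RHC is $S$-resilient for every $N\geq S+1$, and $J^*(S)=J_{\rm LQ}$.
\item \textbf{(Above the threshold)} If $S\geq\log_a(1/\eps)+s_0$, then
\begin{align*}
c_1\eps^{-2(p-1)}\leq J^*(S)\leq c_2\eps^{-2(p-1)}.
\end{align*}
The upper bound is achieved with one actuator. AR-RHC is not $S$-resilient for any $N\geq S+1$, even with $w=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $a$ and $C$, put $\eps=a^{s_0-S}$, and let $S\to\infty$. The plants are fully actuated and converge to a decoupled plant, yet
\[J^*(S)/J_{\rm LQ}=\Theta\big(a^{2(p-1)S}\big).\]
This price is paid even if no attack occurs. If all commands share one link, the ratio is $1$ for every $S$, by the proof of the second part of Theorem~\ref{the1}.
\end{remark}

\section{Discussion and an example}

\subsection{The security level}

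In~\cite{ZM}, the largest certified $S$ is called the security level. It tends to infinity with $N$, and it enters the resource allocation problems there as a constraint. For~\eqref{agents}, Theorem~\ref{the2} shows that the largest $S$ that AR-RHC actually tolerates is $\min\{N-1,\log_a(1/\eps)+O(1)\}$. Coupled players thus face a second constraint, which computing power cannot relax.

\subsection{An exact criterion for isolated replays}

Let $p=2$ and $\rho(\bar A)<1$. Then a $1$-resilient scheme with gain $K$ exists if and only if
\[|K_1b_2\,K_2b_1|\leq4.\]
In particular, the constant $2$ in Lemma~\ref{lem:main} below cannot be lowered.

Necessity is inequality~\eqref{product} with $m=m'=0$. For sufficiency, let $\kappa(x)=Kx$. Put $\eta_i(k)=K_ix(k)-v_i(k|k-1)$ if link $i$ can be replayed at time $k$, and $\eta_i(k)=0$ otherwise. This is a function of $\Hist(k)$. For $\{i,j\}=\{1,2\}$ choose
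\[v_i(k+1|k)=K_i\big(\bar Ax(k)-\tfrac12b_j\eta_j(k)\big).\]
The closed loop is $x(k+1)=\bar Ax(k)-\sum_j\vartheta_j(k)b_j\eta_j(k)+w(k)$. Hence $\eta_i(1)=K_iw$, and $|\eta_i(k+1)|\leq\frac12|K_ib_j||\eta_j(k)|$ for $k\geq1$. So $\eta$ is bounded by a multiple of $\|w\|$, and resilience follows from $\rho(\bar A)<1$.

\subsection{Feedback with memory}\label{sec:memory}

The lower bounds do not extend to laws whose \emph{fresh} commands depend on the past. For example, the operator can fix each input $S$ steps in advance, which makes all plans consistent in the spirit of~\cite{GPW}.

For~\eqref{agents} under Assumption~\ref{asm:gen}, even this delay can be avoided. The operator writes $x=\sum_i\zeta_i$, where $\zeta_i(0)=x_i(0)e_i$ and
\[\zeta_i(k+1)=A\zeta_i(k)+e_i[x(k+1)-Ax(k)]_i=A\zeta_i(k)+e_i(u_i(k)+w_i(k)).\]
Each $\zeta_i$ is a plant with one link, so its deadbeat predictive scheme tolerates every $S$. By the Cayley--Hamilton theorem, the deadbeat inputs from the state $e_i$ are coefficients of $\det(zI-A)$. The attack-free cost is therefore bounded uniformly in $S$ and $\eps\leq\eps_0$. Thus Theorem~\ref{the2} measures the price of computing fresh commands from the current state alone, as AR-RHC does.

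\subsection{An example}

Take the state matrix from the simulations in~\cite{ZM}, but with one actuator for each state:
\[A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad B=P=Q=I.\]
Then $S=2$ defeats AR-RHC for every $N\geq3$.

To see this, note that the Riccati recursion splits along the eigenvalues $\lambda=3,1$ into $\pi_0=1$, $\pi_h=1+\lambda^2\pi_{h-1}/(1+\pi_{h-1})$. For $h\geq2$ we have $\pi_h>8$ if $\lambda=3$, and $\pi_h<2$ if $\lambda=1$. So the eigenvalues $-\lambda\pi_{N-1}/(1+\pi_{N-1})$ of the gain lie in $(-3,-8/3)$ and $(-2/3,0)$, respectively. Its diagonal entry $d$ and off-diagonal entry $f$ therefore satisfy $d>-2$ and $f<-1$, and
\[K_2A_1b_1=K_1A_2b_2=-2+(1+f)(2+d)<-2.\]
This violates~\eqref{product} with $m=m'=1$. By Lemma~\ref{lem:rhc}, the failure occurs without any disturbance.

\section{Conclusions}

For the unstable plants considered here, the resilience that a long horizon buys over one link does not carry over to separate actuator links. As long as fresh commands come from a static, locally linear feedback, no fallback rule restores it. For weakly and generically coupled scalar agents, we have found the critical attack length and the order of the cost beyond it. Vector-valued links, actuators with local sensors, and feedback that is not linear near the origin remain to be studied.

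\section{Appendix: Technical proofs}\label{sec:proofs}

We first eliminate the fallback values, by comparing runs in which they coincide. We then study what the resulting inequalities imply when $S=\infty$. Theorem~\ref{the1} follows directly, and Theorem~\ref{the2} follows by a compactness argument.

\begin{lemma}\textbf{(Necessary conditions on the gain)}\label{lem:main}
If a scheme with gain $K$ is $S$-resilient, then $\rho(\bar A)\leq1$, and there are numbers $\beta_i>0$, $i\in\V$, such that for $0\leq m\leq S-1$,
\begin{align}
|K_jA_L^mb_i|\,\beta_i&\leq2\beta_j &&\text{for all } L\subseteq\I,\ i\in\V\cap L,\ j\in\V\setminus L,\label{hand}\\
|g_i(m)|&\leq4m&&\text{for all } i\in\I.\label{share}
\end{align}
\end{lemma}

\begin{IEEEproof}
Choose $r>0$ such that $\kappa(x)=Kx$ for $\|x\|\leq r$, and take $\delta$ from Definition~\ref{def:res}. All runs below have $\|x(0)\|+\|w\|\leq\delta$ and satisfy Assumption~\ref{asm:attack}. The attack-free runs give $\rho(\bar A)\leq1$.

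Call link $i$ \emph{exposed} at time $t\geq1$ if $s_i(t-1)\leq S-1$. The attacker may then either deliver or replay it, and the two resulting inputs differ by
\[\eta_i(t)=K_ix(t)-v_i(t\,|\,t-1-s_i(t-1)).\]
Let $\beta_i$ be the supremum of $|\eta_i(t)|$ over all runs and all times at which link $i$ is exposed. Both terms are possible inputs, so $\beta_i\leq2r$. If $x(0)=0$, then $\eta_i(1)=K_iw-v_i(1|0)$, where $v_i(1|0)$ does not depend on $w$. Hence $\beta_i>0$ for $i\in\V$.

Fix $i\in\V$ and a history $\Hist(t)$ in which link $i$ is exposed at time $t$. Write $\eta=\eta_i(t)$. We form two \emph{branches}. At time $t$, link $i$ is delivered in the first and replayed in the second, and all other links are delivered in both. Let $\Delta$ denote the first branch minus the second. The values $v_j(k|t)$ depend only on $\Hist(t)$, so
\begin{align}
\Delta x(t+1)=b_i\eta,\qquad \Delta v_j(k|t)=0.\label{branch}
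\end{align}

\emph{Proof of~\eqref{hand}.} In both branches, deliver the links in $L$ and replay the others at times $t+1,\dots,t+m$. By~\eqref{branch}, $\Delta x(t+m+1)=A_L^mb_i\eta$. Link $j$ is exposed at time $t+m+1$ because $m\leq S-1$, and $\Delta\eta_j(t+m+1)=K_jA_L^mb_i\eta$. This difference is at most $2\beta_j$ in absolute value. Taking the supremum over histories gives~\eqref{hand}.

\emph{Proof of~\eqref{share}.} The claim is trivial if $i\notin\V$ or $m=0$, so let $i\in\V$ and $m\geq1$. Fix one branch. Its \emph{reference run} has no replays after time $t$. Denote the states of this run by $x^\circ(k)$ and its fallback values by $v^\circ_j(k|\tau)$, and put $v^\circ_j(k|k)=K_jx^\circ(k)$.

For $\tau\in\{t+1,\dots,t+m\}$, consider two runs that follow the reference run before time $\tau$, and in which every link is replayed at times $\tau+1,\dots,t+m$. At time $\tau$, the first run delivers all links and the second delivers only link $i$. Both are admissible, and link $i$ is exposed at time $t+m+1$ in both.

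On $[\tau,t+m]$, actuator $i$ applies $v_i^\circ(\cdot|\tau)$ in both runs. Each actuator $j\neq i$ applies $v_j^\circ(\cdot|\tau)$ in the first run and $v_j^\circ(\cdot|\tau-1)$ in the second. Subtracting the two values of $\eta_i(t+m+1)$ gives
\[\Big|\sum_{k=\tau}^{t+m}\sum_{j\neq i}K_iA^{t+m-k}b_j\big(v^\circ_j(k|\tau)-v^\circ_j(k|\tau-1)\big)\Big|\leq2\beta_i.\]
For each $k$, the sum over $\tau$ telescopes. Therefore
\[\Big|\sum_{k=t+1}^{t+m}\sum_{j\neq i}K_iA^{t+m-k}b_j\big(K_jx^\circ(k)-v_j(k|t)\big)\Big|\leq2m\beta_i.\]
Now subtract the two branches. By~\eqref{branch}, the fallback values cancel and $\Delta x^\circ(k)=\bar A^{k-t-1}b_i\eta$. Hence $|g_i(m)||\eta|\leq4m\beta_i$. Take the supremum over histories and divide by $\beta_i$.
\end{IEEEproof}

Multiplying two instances of~\eqref{hand} removes the weights:
\begin{align}
|K_jA_L^mb_i|\,|K_iA_j^{m'}b_j|\leq4,\qquad i\in L,\ j\notin L,\ 0\leq m,m'\leq S-1.\label{product}
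\end{align}
This holds trivially when $K_i=0$ or $K_j=0$.

The disturbance was used only to show that $\beta_i>0$. For AR-RHC, the finite horizon has the same effect. Let $P_h$ be the value matrix of the unconstrained problem with horizon $h$, so that $P_0=P$. The corresponding first-step gain and closed-loop matrix are
\begin{align*}
K^{(h)}&=-(Q+B^TP_{h-1}B)^{-1}B^TP_{h-1}A,\\
A^{(h)}&=A+BK^{(h)}=(I+BQ^{-1}B^TP_{h-1})^{-1}A.
\end{align*}
The gain of AR-RHC is $K^{(N)}$.

\begin{lemma}\textbf{(AR-RHC needs no disturbance)}\label{lem:rhc}
Let $A$ be invertible and let $B$ have rank $p$. If AR-RHC with $N\geq S+1$ satisfies Definition~\ref{def:res} for $w=0$, then the conclusions of Lemma~\ref{lem:main} hold for $K^{(N)}$.
\end{lemma}

\begin{IEEEproof}
Every $A^{(h)}$ is invertible. Truncating an optimal plan by one step gives
\[x^TP_hx\geq x^TP_{h-1}x+\|A^{(1)}\cdots A^{(h)}x\|_P^2,\]
so $P_h-P_{h-1}$ is positive definite. From $QK^{(h)}=-B^TP_{h-1}A^{(h)}$ we obtain
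\[K^{(N)}-K^{(N-1)}=-(Q+B^TP_{N-1}B)^{-1}B^T(P_{N-1}-P_{N-2})A^{(N-1)},\]
which has rank $p$. For $w=0$ and small $x(0)$, the principle of optimality gives $\eta(1)=(K^{(N)}-K^{(N-1)})A^{(N)}x(0)$. No row of this matrix vanishes. So every $\beta_i$ is positive even if only runs with $w=0$ are counted, and the rest of the proof of Lemma~\ref{lem:main} is unchanged.
\end{IEEEproof}

The numbers $g_i(m)$ are the coefficients of a relative gain. The matrix $F(z)=I-K(zI-A)^{-1}B$ has inverse $I+K(zI-\bar A)^{-1}B$. By the matrix determinant lemma, $F_{ii}=\chi_i/\chi_\emptyset$ and $(F^{-1})_{ii}=\chi_{\I\setminus\{i\}}/\bar\chi$. Expanding $(FF^{-1})_{ii}=1$ gives, for large $|z|$,
\begin{align}
\chi_i(z)\,\chi_{\I\setminus\{i\}}(z)=\chi_\emptyset(z)\,\bar\chi(z)\Big(1+\sum_{m\geq1}g_i(m)z^{-m-1}\Big).\label{rga}
\end{align}
Let $\mu_L(\lambda)$ be the algebraic multiplicity of $\lambda$ for the map that $A$ induces on $\real^n/\R_L$.

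\begin{lemma}\textbf{(Unstable modes cannot be shared)}\label{lem:inf}
Let $A,B,K$ satisfy $\rho(\bar A)\leq1$ and $|g_i(m)|\leq4m$ for all $i$ and $m$. Suppose that $K_jA_L^mb_i$ is bounded in $m$ whenever $i\in L$ and $j\notin L$. Then, for every $L$, the restriction of $A_L$ to $\R_L$ has spectral radius at most $1$. Moreover,
\begin{align}
\mu_{\{i\}}(\lambda)+\mu_{\I\setminus\{i\}}(\lambda)\geq\mu_\emptyset(\lambda)\qquad\text{for all $i$ and all $|\lambda|>1$}.\label{mult}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $i\in L$, the sequence $\xi(m)=A_L^mb_i$ satisfies
\[\xi(m+1)=\bar A\xi(m)-\sum_{j\notin L}b_jK_j\xi(m).\]
The last sum is bounded, so $\xi(m)$ grows at most polynomially. Feedback does not change the reachable subspace, so the vectors $A_L^kb_i$, $i\in L$, span $\R_L$. This proves the first claim.

The matrices $A_L$ and $A$ induce the same map on $\real^n/\R_L$. Hence, for $|\lambda|>1$, the polynomial $\chi_L$ vanishes at $\lambda$ to order exactly $\mu_L(\lambda)$. The series in~\eqref{rga} converges for $|z|>1$, so the identity holds there. Comparing orders of vanishing gives~\eqref{mult}.
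\end{IEEEproof}

\textbf{Proof of Theorem~\ref{the1}:}

\begin{IEEEproof}
\textbf{[Part 1]} Suppose that $K$ satisfies $\rho(\bar A)\leq1$, and satisfies \eqref{share} and~\eqref{product} for all $m,m'\geq0$. Delete the actuators outside $\V$; at least two remain. For $i\neq j$, the pair $(A_j,b_j)$ is controllable and $K_i\neq0$, so $K_iA_j^{m'}b_j\neq0$ for some $m'$. By~\eqref{product}, the hypotheses of Lemma~\ref{lem:inf} hold. But $\R_i=\R_{\V\setminus\{i\}}=\real^n$, so~\eqref{mult} fails at an eigenvalue of $A$ with $|\lambda|>1$.

Hence $K$ violates one of these inequalities. Each of them is a closed condition on the gain, so the same inequality fails in a neighborhood of $K$. Choose $S_0$ larger than the indices $m,m'$ that occur in it, and apply Lemma~\ref{lem:main}.

\textbf{[Part 2]} Only one link carries nonzero commands. It is delivered at some time $t\in\{1,\dots,S+1\}$. Up to that time, states and inputs are bounded by a constant, depending on $S$, times $\|x(0)\|+\|w\|$. From time $t$ on, all predictions are exact, so $u(k)=Kx(k)$ and $x(k+1)=\bar Ax(k)$ under every attack.
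\end{IEEEproof}

\textbf{Proof of Corollary~\ref{cor1}:}

\begin{IEEEproof}
The gains $K^{(N)}$ converge to the linear-quadratic gain $K^{(\infty)}$, which has rank $p\geq2$. Apply Part~1 above to $K^{(\infty)}$. There are $S_0$ and $N_0$ such that, for all $N\geq N_0$, the gain $K^{(N)}$ violates the conclusions of Lemma~\ref{lem:main} with $S=S_0$. Put $S_1=\max\{S_0,N_0\}$ and use Lemma~\ref{lem:rhc}.
\end{IEEEproof}

The next lemma is the quantitative counterpart of Lemma~\ref{lem:inf}.

\begin{lemma}\textbf{(Resilient gains are large)}\label{lem:gain}
Consider~\eqref{agents} under Assumption~\ref{asm:gen}. There are $\eps_0,s_0,c>0$ such that, if $0<\eps\leq\eps_0$ and $S\geq\log_a(1/\eps)+s_0$, then every $K$ that satisfies the conclusions of Lemma~\ref{lem:main} has $\|K\|\geq c\,\eps^{-(p-1)}$.
\end{lemma}

\begin{IEEEproof}
Otherwise there is a sequence of triples $(\eps,S,K)$ that satisfy those conclusions, with
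\begin{align}
\eps\to0,\qquad \eps a^S\to\infty,\qquad\eps^{p-1}\|K\|\to0.\label{contra}
\end{align}
All bounds and limits below refer to this sequence, and we pass to subsequences freely. Replacing $S$ by $\min\{S,\lceil2\log_a(1/\eps)\rceil\}$, we may assume $\eps S\to0$. Note that $S\to\infty$. We may also assume that $\V$ is fixed. It is nonempty, because $\rho(A)>1$ for small $\eps$. From now on we discard the actuators outside $\V$.

Put $\hat b_i=\beta_ie_i$ and $\hat K_i=K_i/\beta_i$. This rescaling changes neither $A_L$ nor $g_i$, and~\eqref{hand} becomes
\begin{align}
|\hat K_jA_L^m\hat b_i|\leq2,\qquad i\in L,\ j\notin L,\ m\leq S-1.\label{scaled}
\end{align}

\emph{Step 1: bounded Markov parameters.} The polynomials $\chi_\emptyset$ and $\bar\chi$ have bounded roots. By \eqref{share} and~\eqref{rga}, the monic polynomial $\chi_i\chi_{\V\setminus\{i\}}$ has bounded coefficients once $S\geq2p$. Its roots are then bounded, and so are the coefficients of $\chi_i$. We have
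\begin{align*}
\hat K_i(zI-A)^{-1}\hat b_i&=1-\chi_i(z)/\chi_\emptyset(z),\\
\hat K_j(zI-A)^{-1}\hat b_i&=\hat K_j(zI-A_i)^{-1}\hat b_i\;\chi_i(z)/\chi_\emptyset(z),\qquad j\neq i.
\end{align*}
Expand at infinity and use~\eqref{scaled}. It follows that $\hat K_jA^k\hat b_i$ is bounded for all $i,j\in\V$ and $k<p$.

\emph{Step 2: a limit system.} Each pair $(A,e_i)$ is controllable by Assumption~\ref{asm:gen}. Among the vectors $A^k\hat b_i$, $k<p$, $i\in\V$, choose $p$ that form a matrix $T$ with the largest $|\det T|$. By Cramer's rule, the entries of $T^{-1}A^k\hat b_i$ have modulus at most $1$ for $k<p$. By the Cayley--Hamilton theorem, they are also bounded for $k=p$. Together with Step~1, this shows that $T^{-1}AT$, $T^{-1}\hat b_i$ and $\hat K_iT$ are bounded.

We may assume that they converge to $A^*$, $b_i^*$ and $K_i^*$, and that the indices of the chosen columns are fixed. A star marks quantities of the limit system. Its controllability matrix contains the columns of the identity, so $\sum_i\R_i^*=\real^p$. The only eigenvalue of $A^*$ is $a$.

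Since $S\to\infty$, the limit system satisfies the hypotheses of Lemma~\ref{lem:inf}. At $\lambda=a$, inequality~\eqref{mult} reads $\dim\R_i^*+\dim\R^*_{\V\setminus\{i\}}\leq p$. Therefore
\[\real^p=\bigoplus_{i\in\V}\R_i^*.\]
Put $\ell_i=\dim\R^*_i$ for $i\in\V$, and $\ell_i=0$ otherwise.

\emph{Step 3: at least two of the $\ell_i$ are positive.} Suppose that $\ell_i=p$. Lemma~\ref{lem:inf} gives $\rho(A_i^*)\leq1$, so $\chi_i(a)$ has a nonzero limit. On the other hand, $\chi_i(a)=\det(-\eps C-e_iK_i)$. All rows of this matrix but one are $O(\eps)$, so $\chi_i(a)=O(\eps^p+\eps^{p-1}\|K\|)\to0$ by~\eqref{contra}. This is a contradiction. Fix $i\neq j$ with $\ell_i,\ell_j\geq1$.

\emph{Step 4: adapted coordinates.} The vectors $(A^*-aI)^kb_q^*$, $q\in\V$, $k<\ell_q$, form a basis. We may therefore replace the columns of $T$ by
\begin{align}
(A-aI)^k\hat b_q=\beta_q\eps^kC^ke_q,\qquad q\in\V,\ k<\ell_q.\label{basis}
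\end{align}
The system still converges in these coordinates, and the limit changes only by a similarity.

For $q\in\{i,j\}$, let $\psi_q(x)$ be the coefficient of $C^{\ell_q-1}e_q$ when $x$ is expanded in the \emph{fixed} basis $\{C^ke_{q'}:k<\ell_{q'}\}$. The matching coordinate in the basis~\eqref{basis} is $\hat\psi_q=\psi_q/(\beta_q\eps^{\ell_q-1})$.

Let $\xi(m)=A_i^m\hat b_i$. In the coordinates~\eqref{basis}, inequality~\eqref{scaled} gives
\begin{align}
\xi(m+1)=\bar A\xi(m)+O(1),\qquad m\leq S-1.\label{forced}
\end{align}
In these coordinates $\bar A$ is bounded, and $\rho(\bar A)\leq1$. Its Schur form gives $\|\bar A^m\|=O((1+m)^{p-1})$. Hence the coordinates of $\xi(m)$ are $O((1+m)^p)$, uniformly for $m\leq S$. By dominated convergence, for each $m\in\{S-p,\dots,S\}$,
\begin{align}
\sum_{l<m}a^{-l-1}\hat\psi_i(\xi(l))\to\Xi,\qquad \sum_{l<m}a^{-l-1}|\hat\psi_i(\xi(l))|=O(1).\label{Xi}
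\end{align}
Here $\Xi$ is the coefficient of $(A^*-aI)^{\ell_i-1}b_i^*$ in $y=\sum_{l\geq0}a^{-l-1}(A_i^*)^lb_i^*\in\R_i^*$.

We claim that $\Xi\neq0$. Since $(aI-A_i^*)y=b_i^*$, the vector $y$ is nonzero and $(A^*-aI)y$ is a multiple of $b_i^*$. On $\R^*_i$, the map $A^*-aI$ is nilpotent with cyclic vector $b_i^*$, so its range does not contain $b_i^*$. Thus $y$ lies in its kernel, which is spanned by $(A^*-aI)^{\ell_i-1}b_i^*$. This proves the claim.

\emph{Step 5: the coupling from chain $i$ to chain $j$.} In the fixed basis, let $\Pi$ be the projection that deletes the components along $e_i,\dots,C^{\ell_i-1}e_i$. Since $\Pi e_i=0$, we have $\Pi\xi(0)=0$ and
\[\Pi\xi(m+1)=(aI+\eps\Pi C)\Pi\xi(m)+\eps\,\psi_i(\xi(m))\,\Pi C^{\ell_i}e_i.\]
Because $\eps S\to0$, we have $(aI+\eps\Pi C)^s=a^s(I+O(\eps S))$ uniformly for $s\leq S$. By Cramer's rule and Assumption~\ref{asm:gen},
\[\gamma:=\psi_j(C^{\ell_i}e_i)=\pm D_{\ell+e_i-e_j}/D_\ell\neq0.\]
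Solve the recursion, apply $\psi_j=\psi_j\Pi$, and use~\eqref{Xi}. For $S-p\leq m\leq S$, this gives
\begin{align}
\hat\psi_j(\xi(m))=\frac{\beta_i}{\beta_j}\,\eps^{\ell_i-\ell_j+1}a^m\big(\gamma\Xi+o(1)\big).\label{leak}
\end{align}

Write $\bar\chi(z)=\sum_{k=0}^p\omega_kz^k$. By~\eqref{forced} and the Cayley--Hamilton theorem, the vector $\sum_k\omega_k\xi(S-p+k)$ is bounded in the coordinates~\eqref{basis}. By~\eqref{leak}, its coordinate $\hat\psi_j$ equals
\[\frac{\beta_i}{\beta_j}\,\eps^{\ell_i-\ell_j+1}a^{S-p}\big(\gamma\Xi\,\bar\chi(a)+o(1)\big).\]
Since $|\bar\chi(a)|\geq(a-1)^p$, we conclude that
\[\frac{\beta_i}{\beta_j}\,\eps^{\ell_i-\ell_j+1}a^S=O(1).\]
The same bound holds with $i$ and $j$ exchanged. The product of the two bounds is $\eps^2a^{2S}=O(1)$, which contradicts~\eqref{contra}.
\end{IEEEproof}

\textbf{Proof of Theorem~\ref{the2}:}

\begin{IEEEproof}
We decrease $\eps_0$ and increase $s_0$ as needed.

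\textbf{[Part 1: Below the threshold]} Here $P_h=I+A^TP_{h-1}(I+P_{h-1})^{-1}A$. Let $\pi_0(\alpha)=1$ and $\pi_h(\alpha)=1+\alpha^2\pi_{h-1}(\alpha)/(1+\pi_{h-1}(\alpha))$. By induction,
\[\pi_h(a-\eps\|C\|)I\preceq P_h\preceq\pi_h(a+\eps\|C\|)I.\]
The functions $\pi_h$ increase with $h$ to a continuous limit, so by Dini's theorem they converge locally uniformly. Hence $P_h\to\pi_h(a)I$ as $\eps\to0$, uniformly in $0\leq h\leq\infty$.

At $\eps=0$, the matrix $A^{(h)}=(I+P_{h-1})^{-1}A$ is a positive scalar. It is at most $2a/(4+a^2)\leq1/2$ for $h\geq2$, and $A^{(1)}A^{(2)}=a^2/(4+a^2)<1$. So there is $\theta<1$ such that, for small $\eps$, the planned transition matrices $\Phi_s=A^{(N-s+1)}\cdots A^{(N)}$ satisfy
\[\|\Phi_s\|_\infty\leq\theta,\qquad1\leq s\leq N,\quad 2\leq N\leq\infty.\]
The case $N=\infty$ is the predictive scheme with gain $K^{(\infty)}$. Put $\Phi_0=I$.

Ignore the constraints for the moment. Fix $k\geq1$ and a link $i$. Let $\tau\leq k-1$ be its last delivery before time $k$, so that $k-\tau\leq S+1\leq N$. Put $M=\max_{\tau\leq t<k}\|x(t)\|_\infty$ and $d(l)=x(\tau+l)-\Phi_lx(\tau)$. Actuator $i$ follows the plan made at time $\tau$, so for $0\leq l<k-\tau$,
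\[d_i(l+1)=ad_i(l)+\eps[Cd(l)]_i+w_i(\tau+l),\qquad \|d(l)\|_\infty\leq2M.\]
Since $d(0)=0$ and $\eps a^S\leq a^{-s_0}$, it follows that
\[|x_i(k)|\leq\theta'M+a^S\|w\|_\infty\mathbf{1}_{\{\tau=0\}},\qquad\theta'=\theta+\frac{2\|C\|_\infty a^{1-s_0}}{a-1}.\]
Choose $s_0$ such that $\theta'<1$. By induction, $\|x(k)\|_\infty\leq\|x(0)\|_\infty+a^S\|w\|_\infty/(1-\theta')$ for all $k$. For $k>S+1$ the disturbance term is absent, so $\|x(k)\|_\infty$ is at most $\theta'$ times the maximum over the preceding $S+1$ steps. Thus the state converges exponentially, and so does $u(k)=x(k+1)-Ax(k)-w(k)$.

For small $x(0)$ and $w$, all plans stay inside the constraint sets, so the same holds with constraints. This proves resilience. The case $N=\infty$ gives $J^*(S)=J_{\rm LQ}$.

\textbf{[Part 2: Above the threshold]} Since $J(K)\geq\|K\|^2$, the lower bound follows from Lemmas~\ref{lem:main} and~\ref{lem:gain}. The gain of AR-RHC satisfies $\|K^{(N)}\|\leq\|A\|<c\,\eps^{-(p-1)}$ for small $\eps$. By Lemmas~\ref{lem:rhc} and~\ref{lem:gain}, AR-RHC is not $S$-resilient, even with $w=0$.

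For the upper bound, use only actuator $1$, and choose $K_1$ such that $A+e_1K_1$ is nilpotent. The predictive scheme is $S$-resilient by Theorem~\ref{the1}. Without attacks or disturbance, the state vanishes from time $p$ on, and the inputs solve
\[\sum_{k<p}A^{p-1-k}e_1u_1(k)=-A^px(0).\]
We have
\[[e_1,Ae_1,\dots,A^{p-1}e_1]=[e_1,Ce_1,\dots,C^{p-1}e_1]\operatorname{diag}(1,\eps,\dots,\eps^{p-1})\,W,\]
where $W$ is unit upper triangular and does not depend on $\eps$. The first factor is invertible by Assumption~\ref{asm:gen}. So the inputs, and hence the states, are $O(\eps^{-(p-1)})\|x(0)\|$. This gives $J(K)\leq c_2\eps^{-2(p-1)}$.
\end{IEEEproof}

\end{document}
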